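\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Adaptive Deviations and the Price of Sybil-Proofness in Resource Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive Deviations and Sybil-Proofness in Resource Exchange}
\institute{}
\maketitle

\begin{abstract}
Peer-to-peer systems reward sharing through the \emph{proportional response} protocol, whose utilities converge to those of the fair allocation given by the \emph{bottleneck decomposition} (BD). The known bounds on its incentive ratio compare two equilibria: an agent falsifies its data once and then obeys the protocol. We bound the gain from arbitrary behavior. On every network, if the other agents follow the protocol from a positive start, then no adaptive strategy earns an agent more than twice its BD utility in the long-run average. A weighted form of the bound holds for coalitions. If agents can split into false identities, no protocol converging to the BD utilities has a smaller factor.

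We then ask what fraction of its BD utility every agent can be guaranteed by a mechanism under which false identities bring no gain at all. The mechanism may discard resource. The identities of an agent share its resource and are not adjacent to one another. If their neighborhoods are disjoint, the best fraction is exactly $1/2$ on bipartite networks and at least $1/6$ on all networks, by polynomial time mechanisms. If their neighborhoods may overlap, the best fraction for $n$ agents, with no restriction on running time, is $\Theta(1/\log n)$.

\keywords{Resource Exchange \and Proportional Response \and Bottleneck Decomposition \and Incentive Ratio \and Sybil Attack}
\end{abstract}

\section{Introduction}\label{sec1}
Many Internet services run on resources, such as bandwidth, that their users supply to one another without payment. Each user controls its own client and can open new accounts at will. A rule for fair exchange is therefore useful only if users have little to gain by departing from it.

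The standard model is an undirected graph $G=(V,E;w)$. Agent $u$ divides $w_u$ units of resource among its neighbors $\Gamma(u)$, and its utility is the total amount it receives. Under the \emph{proportional response} protocol, each agent divides its resource in proportion to what its neighbors sent it in the previous round. Wu and Zhang~\cite{WZ} proved that the utilities converge to those of a market equilibrium, which they described by the \emph{bottleneck decomposition} of $G$. Yan and Zhu~\cite{YZ} gave a polynomial time algorithm for this decomposition, and showed that the resulting allocation is also lexicographically optimal in the sense of Georgiadis \emph{et al.}~\cite{GIT}. We write $U^*_u$ for the utility of $u$ in this allocation. The rule that outputs it is called the \emph{BD Mechanism}.

The incentives of the protocol have been studied through this mechanism. An agent cannot gain by hiding edges or resource~\cite{CDPY,CDQY}. It can gain by a \emph{Sybil attack}, in which it poses as several agents. The largest factor of gain, called the \emph{incentive ratio}, was studied on trees~\cite{CCDQY} and rings~\cite{CDL}. Cheng, Deng, Li and Yan~\cite{CDLY} finally proved that it equals 2 on general networks. The same constant appears for misreports in linear Fisher markets~\cite{CDZZ}.

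Two questions remain. First, these results assume that the manipulator lies once and then lets the protocol converge. A real client can change its uploads in every round, and proportional response need not be its best reply~\cite{LLSB}. It can, for example, overpay a neighbor until a competitor's link has almost vanished, and then exploit that neighbor while the link recovers. How much can such behavior gain? Second, a factor of 2 is still a strong reason to cheat. How much fairness must be given up to remove the gain from Sybil attacks entirely?

Our first contribution answers the first question. Suppose that the other agents follow the protocol and start by sending a positive amount to each neighbor. Then, whatever agent $a$ does, it receives at most $2TU_a^*+O(1)$ in $T$ rounds (Theorem~\ref{thm:dynamic}). The additive term is explicit, and depends only on the network and the initial allocation. For a coalition, a weighted average of the members' factors of gain obeys the same bound. The proof needs no convergence, and its key inequality also gives the upper bound of~\cite{CDLY} in a few lines. No protocol that converges to the BD utilities has a smaller factor against Sybil attacks (Theorem~\ref{thm:lower}).

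Our second contribution concerns centralized mechanisms that may discard resource. Call a mechanism \emph{$\gamma$-fair} if every agent $u$ receives at least $\gamma U_u^*$. We consider attacks in which the identities share the attacker's resource and are linked only to its neighbors. The answer depends on whether a neighbor can be linked to more than one identity.
\begin{itemize}
\item Suppose it cannot. On bipartite networks, the best incentive ratio of a $\gamma$-fair mechanism is exactly $\max\{1,2\gamma\}$ (Theorems~\ref{thm:lower} and~\ref{thm:bip}). On general networks, ratio 1 is compatible with $\gamma=1/6$ (Theorem~\ref{thm:general}). These mechanisms run in polynomial time.
\item Suppose it can. Then the best fairness compatible with ratio 1 on networks with $n$ agents is $\Theta(1/\log n)$ (Theorem~\ref{thm:log}). The positive part is an existence result. For integer weights with a known bound $W$ on their sum, fairness $\Omega(1/\log W)$ is achieved in polynomial time (Theorem~\ref{thm:poly}).
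\end{itemize}

Several ideas come from earlier work. Relative entropy is the usual potential for proportional response among honest agents~\cite{Z,BDX}; we restrict it to the edges that avoid the deviators. Cole, Gkatzelis and Goel~\cite{CGG} obtained truthfulness for a fixed set of agents by discarding part of each fair bundle. Bei \emph{et al.}~\cite{BTWY} proved a lower bound of the form $2\gamma$ for misreported valuations, and Theorem~\ref{thm:lower} is its analogue for Sybil attacks. Offering an agent prices that do not depend on its own report is the basis of Yokoo's false-name-proof auctions~\cite{Y}. For auctions with money and budgets, Zhang \emph{et al.}~\cite{ZLS} recently proved that adaptive clinching is Sybil-proof. We know of no earlier mechanism for resource exchange that combines immunity to false identities with a constant or inverse logarithmic fraction of every BD utility.

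Section~\ref{sec2} fixes the model, and Section~\ref{sec3} analyzes the protocol. Sections~\ref{sec4} and~\ref{sec5} treat identities with disjoint and with overlapping neighborhoods. Section~\ref{sec6} concludes, and one longer proof is in the Appendix.

\section{Preliminary}\label{sec2}
A \emph{network} $G=(V,E;w)$ is a finite simple graph with positive vertex weights. It may be disconnected, since an attack can disconnect it. Weights are rational whenever we discuss running time. For a vector $q$ and a set $S$, let $q(S)=\sum_{u\in S}q_u$. An \emph{allocation} $y$ specifies the amount $y_{uv}\ge0$ that $u$ sends to each $v\in\Gamma(u)$, subject to $\sum_v y_{uv}\le w_u$. The \emph{bundle} of $u$ is $(y_{vu})_{v\in\Gamma(u)}$, and its utility is $U_u(y)=\sum_v y_{vu}$.

\begin{definition}[\textbf{Bottleneck Decomposition}~\cite{WZ}]
In a connected network with at least two vertices, let $B_1$ be the largest nonempty set that minimizes $w(\Gamma(B))/w(B)$. Let $\alpha_1$ be the minimum and $C_1=\Gamma(B_1)$. Delete $B_1\cup C_1$ and repeat to obtain $(B_2,C_2),\alpha_2$, and so on. The \emph{exchange ratio} of $u$ is $\beta_u=\alpha_i$ if $u\in B_i$, and $\beta_u=1/\alpha_i$ if $u\in C_i$.
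\end{definition}

In a disconnected network we treat each component separately, and put $\beta_u=0$ if $u$ is isolated. Let $U_u^*=U_u^*(G)=\beta_uw_u$. We use only the following facts.

\begin{proposition}[\cite{WZ,YZ}]\label{prop:bd}
One can compute in polynomial time an allocation $y^*$, the \emph{BD allocation}, such that for every non-isolated $u$ and every $v\in\Gamma(u)$:\\
\noindent (E1) $u$ sends out all of $w_u$, and $U_u(y^*)=\beta_uw_u>0$;\\
\noindent (E2) $\beta_u\beta_v\ge1$, with equality if $y^*_{uv}>0$;\\
\noindent (E3) $y^*_{vu}=\beta_uy^*_{uv}$.
\end{proposition}

Here the flow within a pair with $\alpha_i=1$ is taken to be symmetric. The inequality in (E2) holds because $\alpha_1<\alpha_2<\cdots\le1$ and all neighbors of $B_i$ lie in $C_1\cup\dots\cup C_i$.

\begin{definition}[\textbf{Sybil Attack and Splitting Attack}]\label{def:attack}
In a \emph{Sybil attack}, an agent $a$ turns $G$ into a network $G'$ by replacing itself with $k\ge1$ pairwise non-adjacent identities $a_1,\dots,a_k$. Their weights are positive and sum to at most $w_a$, and their neighborhoods are subsets of $\Gamma(a)$. It is a \emph{splitting attack} if these neighborhoods are disjoint.
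\end{definition}

Splitting attacks model the vertex splitting strategy of~\cite{CCDQY}. The case $k=1$ covers hiding edges and resource.

\begin{definition}[\textbf{Fairness and Incentive Ratio}]
A \emph{mechanism} maps each network to an allocation. For $0<\gamma\le1$, it is \emph{$\gamma$-fair} if every agent $u$ gets utility at least $\gamma U^*_u$. Its \emph{incentive ratio} against a class of attacks is the least $\zeta$ such that, in every such attack on every network, the identities together get at most $\zeta$ times what the attacker gets without attacking. It is \emph{split-proof} if $\zeta=1$ against splitting attacks, and \emph{Sybil-proof} if $\zeta=1$ against all Sybil attacks.
\end{definition}

A function $M(G,a)$ is \emph{superadditive} under a class of attacks if $\sum_iM(G',a_i)\le M(G,a)$ for each attack in the class. Any utilities between $0$ and $U^*$ can be realized by scaling down the BD bundles. Hence a superadditive function with $U_a^*\le M(G,a)\le CU_a^*$ yields a $1/C$-fair mechanism with ratio 1: give each agent $a$ the utility $M(G,a)/C$.

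\section{Incentive Ratio of the Proportional Response Protocol}\label{sec3}
In this section we first bound the gain from arbitrary deviations, and then show that the bound is optimal. Isolated agents play no role and are ignored. Let $A\subseteq V$ be the set of deviators and $H=V\setminus A$ the set of honest agents.

\subsection{Bounding the Gain of Any Deviation}

\begin{definition}[\textbf{Run}]
A \emph{run} with deviators $A$ is a sequence of allocations $y(0),y(1),\dots$, with utilities $U_u(t)=U_u(y(t))$, that satisfies two conditions. First, $y_{uv}(0)>0$ for all $u,v\in H$ with $y^*_{uv}>0$. Second, whenever $u\in H$ and $U_u(t)>0$,
\begin{equation}\label{eq:pr}
y_{uv}(t+1)=w_u\,\frac{y_{vu}(t)}{U_u(t)}\qquad\text{for all }v\in\Gamma(u).
\end{equation}
\end{definition}

Nothing but feasibility is required of the deviators. They may know the whole network and its history, coordinate, and randomize. They may also use false identities: rule~\eqref{eq:pr} is linear in its numerator, so merging the identities of each deviator gives a run on $G$.

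We measure resource in money. Define
\[
\pi_u=\sqrt{\beta_u},\qquad p_u=\pi_uw_u,\qquad m_{uv}=\pi_uy^*_{uv},\qquad h_u=\sum_{v\in H}m_{uv}\quad(u\in H).
\]
By (E1), $\sum_vm_{uv}=p_u$. By (E2) and (E3), $m_{uv}=m_{vu}$. Since $h(H)$ is the sum of $m_{uv}$ over the ordered pairs that avoid $A$, we have
\begin{equation}\label{eq:h}
h_u\le p_u\qquad\text{and}\qquad h(H)\ge p(V)-2p(A).
\end{equation}

\begin{lemma}\label{lem:key}
Let $y$ be any allocation, and put $g_u=U_u(y)/U_u^*$. Then
\[
\sum_{a\in A}p_ag_a+\sum_{u\in H}h_u(g_u-1)\le2p(A).
\]
\end{lemma}
\begin{proof}
We have $p_ug_u=U_u(y)/\pi_u$, and (E2) gives $1/\pi_u\le\pi_v$ on every edge. Hence
\[
\sum_{u\in V}p_ug_u=\sum_{u}\sum_{v\in\Gamma(u)}\frac{y_{vu}}{\pi_u}\le\sum_v\pi_v\sum_{u\in\Gamma(v)}y_{vu}\le p(V).
\]
By~\eqref{eq:h}, the left side of the claim is at most $p(V)-h(H)\le2p(A)$. \qed
\end{proof}

It remains to show that the sum over honest agents is not negative. For the BD Mechanism this is immediate. We record the resulting bound, due to~\cite{CDLY}, in the form needed later.

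\begin{corollary}\label{cor:static}
Every Sybil attack satisfies $\sum_iU^*_{a_i}(G')\le2U_a^*(G)$.
\end{corollary}
\begin{proof}
Take $A=\{a\}$, and obtain $y$ from the BD allocation of $G'$ by merging the identities. If $u,v\in H$ and $m_{uv}>0$, then (E2) in $G$ and in $G'$ gives $g_ug_v\ge1$, so $g_u+g_v\ge2$. Thus $\sum_{u\in H}h_u(g_u-1)=\frac12\sum_{u,v\in H}m_{uv}(g_u+g_v-2)\ge0$. \qed
\end{proof}

In a run, this sum can be negative in a single round. We show that its total over time is bounded below. Let
\[
\Phi(t)=\sum_{u,v\in H:\ m_{uv}>0}m_{uv}L_{uv}(t),\qquad L_{uv}(t)=\ln\frac{y^*_{uv}}{y_{uv}(t)},
\]
where the sum is over ordered pairs.

\begin{theorem}\label{thm:dynamic}
For every network, every run with deviators $A$, and every $T\ge1$,
\[
\sum_{t=0}^{T-1}\sum_{a\in A}p_a\frac{U_a(t)}{U_a^*}\le(2T+1)\,p(A)+\Phi(0).
\]
In particular, a single deviator $a$ has $\limsup_{T\to\infty}\frac1T\sum_{t<T}U_a(t)\le2U_a^*$.
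\end{theorem}
\begin{proof}
Write $g_u(t)=U_u(t)/U_u^*$. The pairs in $\Phi$ form a symmetric set, so by induction~\eqref{eq:pr} keeps their flows positive. For such a pair, $y_{uv}(t+1)=y_{vu}(t)/(\beta_ug_u(t))$, while $y^*_{uv}=y^*_{vu}/\beta_u$ by (E3). Hence $L_{uv}(t+1)=L_{vu}(t)+\ln g_u(t)$. By the symmetry of $m$, the inequality $\ln z\le z-1$ and Lemma~\ref{lem:key},
\begin{equation}\label{eq:step}
\Phi(t+1)-\Phi(t)=\sum_{u\in H:\ h_u>0}h_u\ln g_u(t)\le2p(A)-\sum_{a\in A}p_ag_a(t).
\end{equation}
Also, $\ln z\ge1-1/z$ gives $m_{uv}L_{uv}(T)\ge m_{uv}-\pi_uy_{uv}(T)$. Therefore $\Phi(T)\ge h(H)-p(H)\ge-p(A)$. Summing~\eqref{eq:step} over $t<T$ proves the theorem. \qed
\end{proof}

If the honest agents start from $y^*$, then $\Phi(0)=0$. If each honest $u$ starts by sending at least $w_u/\Delta$ to each honest neighbor, then $\Phi(0)\le p(V)\ln\Delta$. For $A=\emptyset$, the equality in~\eqref{eq:step} and Lemma~\ref{lem:key} give $\sum_t\sum_up_u(g_u(t)-1-\ln g_u(t))\le\Phi(0)$. This recovers the convergence $U_u(t)\to U^*_u$ of~\cite{WZ}, so $U_a^*$ is indeed the long-run utility of honest play.

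\begin{remark}
The factor 2 persists if agents respond to a moving average. Suppose that for $t\ge\ell$ each honest $u$ replaces $y_{vu}(t)$ in~\eqref{eq:pr}, and in its denominator, by $\sum_{j=0}^{\ell}\lambda^u_jy_{vu}(t-j)$. Here $\lambda^u$ is a fixed probability vector, and the flows in $\Phi$ are positive in rounds $0,\dots,\ell$. By concavity of the logarithm,
\[
L_{uv}(t+1)-\sum_j\lambda_j^uL_{vu}(t-j)\le\sum_j\lambda^u_jg_u(t-j)-1.
\]
Multiply by $m_{uv}$, and sum over the pairs and over $\ell\le t<T$. On the left, only the first and the last $\ell+1$ rounds do not cancel. The last ones have nonnegative coefficients, and $L_{uv}\ge\ln(y^*_{uv}/w_u)$. Hence $\sum_{t<T}\sum_{u\in H}h_u(g_u(t)-1)\ge-O(1)$, and Lemma~\ref{lem:key} gives the bound $2Tp(A)+O(1)$.
\end{remark}

\subsection{Showing That the Factor Is Optimal}

\begin{theorem}\label{thm:lower}
Against splitting attacks on trees:\\
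\noindent (1) every $\gamma$-fair mechanism has incentive ratio at least $2\gamma$;\\
\noindent (2) the ratio is at least $1+\gamma$ if the mechanism also allocates all resource of every non-isolated agent;\\
\noindent (3) under any protocol whose honest average utilities converge to $U^*$ on every network, an agent can gain a factor arbitrarily close to $2$.
\end{theorem}
\begin{proof}
Take a hub $v$ with $k\ge2$ neighbors, and attach one pendant vertex to each of these neighbors. All weights are 1. The $k$ neighbors receive at most $k+1$ in total, so one of them, say $a$, gets at most $1+1/k$.

Let $a$ split into $a_1$, of weight $\epsilon$ and adjacent to its pendant vertex, and $a_2$, of weight $1-\epsilon$ and adjacent to $v$. In the BD allocation of $G'$, identity $a_1$ receives 1. Each neighbor of $v$ other than $a_2$ receives all of its own pendant vertex, so it has ratio at least 1. If $v$ sends anything to such a neighbor, then (E2) gives $\beta_v\le1$ and $\beta_{a_2}\ge1$. Otherwise $a_2$ receives all of $v$. In both cases $U^*_{a_2}(G')\ge1-\epsilon$.

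So the identities get at least $\gamma(2-\epsilon)$ in case (1), and at least $1+\gamma(1-\epsilon)$ in case (2). Let $k\to\infty$ and $\epsilon\to0$. For (3), the attacker runs the protocol honestly for both identities, and the same computation applies with $\gamma=1$. \qed
\end{proof}

\section{Construction of Split-Proof Mechanisms}\label{sec4}
By Theorem~\ref{thm:lower}, a split-proof mechanism with constant fairness must discard resource, and it is at most $1/2$-fair. We first reach this limit on bipartite networks, and then treat general networks.

\subsection{Pricing an Agent in a Bipartite Network}
An agent pays $\beta_v$ units of its own resource for each unit it gets from $v$, so $\beta_v$ acts as a price. We let agent $a$ shop at the prices that hold in its absence. Let $q_v$ be the exchange ratio of $v$ in $G-a$, and define
\[
K(G,a)=\max\Big\{\sum_{v\in\Gamma(a)}z_v:\ 0\le z_v\le w_v,\ \sum_{v\in\Gamma(a)}q_vz_v\le w_a\Big\}.
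\]
We need the familiar fact that additional buyers do not lower prices.

\begin{lemma}\label{lem:mono}
Let $G$ be bipartite with sides $V_1,V_2$, and let $G^+$ be a bipartite network obtained by adding vertices, with their edges, to $V_1$. Then the ratios $\beta^+$ of $G^+$ satisfy $\beta_v^+\ge\beta_v$ for all $v\in V_2$.
\end{lemma}
\begin{proof}
Let $S=\{v\in V_2:\beta^+_v<\beta_v\}$, and let $Q$ be the set of agents that send resource to $S$ in the BD allocation of $G$. If $u\in Q$ sends to $v\in S$, then $\beta_u=1/\beta_v<1/\beta_v^+\le\beta_u^+$. If this $u$ sends to $v'$ in $G^+$, then $\beta^+_{v'}=1/\beta^+_u<1/\beta_u\le\beta_{v'}$, so $v'\in S$. Thus $S$ receives at least $w(Q)$ in $G^+$ and at most $w(Q)$ in $G$. By the definition of $S$, it is empty. \qed
\end{proof}

\begin{lemma}\label{lem:K}
On bipartite networks, $K$ is superadditive under splitting attacks, and $U_a^*\le K(G,a)\le2U_a^*$.
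\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, the prices on $\Gamma(a)$ in $G'-a_i$ are at least those in $G-a$. The identities buy from disjoint sets of neighbors, with total budget at most $w_a$. So the sum of their purchases is feasible for $a$, which proves superadditivity.

For the bounds, assume that $a$ is not isolated, and put $r=\beta_a$. Lemma~\ref{lem:mono} gives $q_v\le\beta_v$ on $\Gamma(a)$. By (E3), $\sum_vq_vy^*_{va}\le\sum_vy^*_{av}=w_a$, and so $K(G,a)\ge U^*_a$.

Next let $S=\{v\ne a:q_v<1/r\le\beta_v\}$. By (E2), $S$ contains every $v\in\Gamma(a)$ with $rq_v<1$. Hence every feasible $z$ satisfies
\begin{equation}\label{eq:K}
\sum_vz_v\le rw_a+\sum_v(1-rq_v)z_v\le U_a^*+w(S)-r\sum_{v\in S}q_vw_v.
\end{equation}
Let $Q$ be the set of agents other than $a$ that receive resource from $S$ under $y^*$. They have $\beta_u\le r$, so $w(S)\le rw(Q)+U_a^*$. In $G-a$, each $u\in Q$ has a neighbor in $S$, so $q_u>r$. Any agent $v$ to which $u$ sends in $G-a$ therefore has $q_v<1/r\le1/\beta_u\le\beta_v$, and lies in $S$. Thus $\sum_{v\in S}q_vw_v\ge w(Q)$, and~\eqref{eq:K} is at most $2U_a^*$. \qed
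\end{proof}

\begin{table}[htbp]
\caption{Mechanism A for bipartite networks}
\small\centering
\begin{tabular}{l}
\hline
\textbf{Input}: A bipartite network $G$ and a parameter $\gamma\in[1/2,1]$.\\
\textbf{Output}: An allocation.\\
\hline
1: \textbf{Compute} $y^*$ and, for each agent $a$, the exchange ratios of $G-a$;\\
2: \textbf{Compute} each $K(G,a)$ by buying in order of increasing price;\\
3: \textbf{Scale} the BD bundle of each $a$ to utility $\max\{\gamma U_a^*,K(G,a)/2\}$.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:bip}
On bipartite networks, Mechanism A runs in polynomial time, is $\gamma$-fair, and has the optimal incentive ratio $2\gamma$ against splitting attacks. For $\gamma=1/2$ it is split-proof.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:K}, the utility of $a$ lies between $\gamma U_a^*$ and $U_a^*$. It also lies between $K(G,a)/2$ and $\gamma K(G,a)$. After an attack, the identities get at most $\gamma\sum_iK(G',a_i)\le\gamma K(G,a)$. Optimality is Theorem~\ref{thm:lower}(1), whose proof uses only bipartite networks. \qed
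\end{proof}

\subsection{Handling Odd Cycles}
In a general network, one identity can supply the competitors of another and so lower its prices. For example, in a triangle with unit weights, $K(G,a)=1$. If $a$ splits into two halves with one neighbor each, then each half has $K=3/4$. We therefore let an agent use such help when its value is computed.

\begin{definition}[\textbf{Plan}]
Let $\theta>0$. A \emph{$\theta$-plan} for agent $a$ consists of numbers $b_v,c_v\in[0,1]$ for $v\in V$, with $b_a=0$ and $c_a=1$, and flows $f_{vu}\ge0$ on ordered adjacent pairs, such that:\\
\noindent (P1) $c_u\ge b_v$ whenever $u\in\Gamma(v)$;\\
\noindent (P2) $\sum_uf_{vu}\le b_vw_v$ for $v\ne a$, and $\sum_uf_{au}\le2w_a$;\\
\noindent (P3) $\sum_vf_{vu}\ge\theta c_uw_u$ for $u\ne a$.\\
Its \emph{reach} is $\sum_{v\in\Gamma(a)}b_vw_v$, and its \emph{income} is $\min\{\theta w_a,\sum_vf_{va}\}$.
\end{definition}

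A plan is a fractional analogue of a bottleneck pair $(B,C)$. The vector $b$ selects some resource, and $c$ covers the agents that compete for it. The flow supplies these competitors at ratio $\theta$, with help from $a$. Let $R_\theta(G,a)$ be the largest reach of a $\theta$-plan, and $D_\theta(G,a)$ the largest income. Both are values of linear programs, and $D_\theta\le R_\theta$ by (P2). Income will be used in Section~\ref{sec5}.

\begin{lemma}\label{lem:exist}
Every agent $a$ has a $\theta$-plan with $b_v=1$ for all $v\ne a$ such that $0<\beta_v\le1/\theta$. If $\theta\le\beta_a$, then this plan has reach at least $U_a^*$ and income $\theta w_a$.
\end{lemma}
\begin{proof}
For vertices other than $a$, let $b_v$ be the indicator of $0<\beta_v\le1/\theta$, and $c_u$ the indicator of $\beta_u\ge\theta$. Let $f_{vu}=y^*_{vu}$ if $\beta_u\ge\theta$, and $f_{vu}=0$ otherwise. Then (P1) and (P2) follow from (E2), and (P3) follows from (E1). If $\theta\le\beta_a$, the flow into $a$ is $U_a^*$. \qed
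\end{proof}

\begin{lemma}\label{lem:reach}
If $a$ is not isolated and $\theta=\kappa\beta_a$ with $\kappa>1$, then $R_\theta(G,a)\le\frac{\kappa+2}{\kappa-1}U_a^*$.
\end{lemma}
\begin{proof}
Put $r=\beta_a$, $S=\{v\ne a:\beta_v\ge1/r\}$ and $Q=\{u\ne a:0<\beta_u\le r\}$. Given a plan, let $\sigma=\sum_{v\in S}b_vw_v$ and $\tau=\sum_{u\in Q}c_uw_u$. Its reach is at most $\sigma$, because $\Gamma(a)\subseteq S$.

Under $y^*$, the agents in $S$ send only to $Q\cup\{a\}$. By (P1),
\[
\sigma=\sum_{v\in S}\sum_ub_vy^*_{vu}\le\sum_{u\in Q}c_uU^*_u+U_a^*\le r\tau+U_a^*.
\]
By (E2), all neighbors of $Q$ lie in $S\cup\{a\}$. Moreover, $a$ can be one of them only if $r\ge1$, in which case $w_a\le U_a^*$. So (P2) and (P3) give $\theta\tau\le\sigma+2U_a^*$. Hence $\sigma\le(\sigma+2U_a^*)/\kappa+U_a^*$, which is the claim. \qed
\end{proof}

The next lemma explains the allowance $2w_a$ in (P2). The resource of an identity may be used both in its own plan and in those of the other identities. The allowance nevertheless suffices to carry out all the plans together.

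\begin{lemma}\label{lem:merge}
Consider any Sybil attack by $a$, and a $\theta$-plan $(b^i,c^i,f^i)$ for each identity $a_i$ in $G'$. Then $a$ has a $\theta$-plan in $G$ with $b_v\ge\max_ib^i_v$ for all $v\ne a$, whose income is at least the sum of the given incomes.
\end{lemma}
\begin{proof}
On $G'$, define
\[
b_v=1-\prod_i(1-b_v^i),\qquad c_u=1-\prod_i(1-c_u^i),\qquad f_{vu}=\sum_if^i_{vu}\prod_{j<i}(1-c_u^j).
\]
Property (P1) is inherited. We repeatedly use the identity $\sum_is_i\prod_{j<i}(1-s_j)=1-\prod_i(1-s_i)$.

\emph{Inflows.} If $u$ is not an identity, (P3) shows that its inflow is at least $\theta c_uw_u$. Let $z_l\le\theta w_{a_l}$ be the income of plan $l$. Every plan $i$ sends at least $z_lc^i_{a_l}$ into $a_l$. For $i\ne l$ this follows from (P3), and for $i=l$ from the definition of income. So the inflow of $a_l$ is at least $z_lc_{a_l}$, which equals $z_l$ because $c^l_{a_l}=1$.

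\emph{Outflows.} By (P1), $f_{vu}\le\sum_if^i_{vu}\prod_{j<i}(1-b^j_v)$. If $v$ is not an identity, (P2) now bounds its outflow by $b_vw_v$. For the identity $a_l$, put $P=\prod_{j<l}(1-b^j_{a_l})$ and $P'=\prod_{j>l}(1-b^j_{a_l})$. Since $b^l_{a_l}=0$, the plans $i\ne l$ contribute at most $(1-PP')w_{a_l}$ to its outflow. Plan $l$ contributes at most $2Pw_{a_l}$.

Repeat the construction with the order of the plans reversed. This leaves $b$ and $c$ unchanged and exchanges $P$ with $P'$. The average of the two flows satisfies the inflow bounds, and the outflow bounds at vertices that are not identities. Its outflow at $a_l$ is at most
\[
(1-PP'+P+P')\,w_{a_l}=\big(2-(1-P)(1-P')\big)w_{a_l}\le2w_{a_l}.
\]
Finally, merge the identities into $a$ and set $b_a=0$, $c_a=1$. This gives a $\theta$-plan in $G$. Its income is at least $\sum_lz_l$, because $\sum_lz_l\le\theta w_a$. \qed
\end{proof}

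\begin{corollary}\label{cor:super}
For each $\theta>0$, the function $R_\theta$ is superadditive under splitting attacks, and $D_\theta$ is superadditive under all Sybil attacks.
\end{corollary}

\begin{table}[htbp]
\caption{Mechanism B for general networks}
\small\centering
\begin{tabular}{l}
\hline
\textbf{Input}: A network $G$.\\
\textbf{Output}: An allocation.\\
\hline
1: \textbf{Compute} $y^*$;\\
2: \textbf{Compute} $M(G,a)=\inf\{\theta w_a+R_\theta(G,a):\theta=2^j,\ j\in\mathbb Z\}$ for each $a$;\\
3: \textbf{Scale} the BD bundle of each $a$ to utility $M(G,a)/6$.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:general}
Mechanism B is split-proof and $1/6$-fair on all networks, and it runs in polynomial time.
\end{theorem}
\begin{proof}
Each function $\theta w_a+R_\theta(G,a)$ is superadditive under splitting attacks, and hence so is their infimum $M$.

If $a$ is isolated, then $M(G,a)=0$. Otherwise, every term of the infimum is at least $U_a^*$. This is clear for $\theta>\beta_a$, and it follows from Lemma~\ref{lem:exist} for $\theta\le\beta_a$. Now choose a power of two $\theta=\kappa\beta_a$ with $2\le\kappa\le4$. Lemma~\ref{lem:reach} gives
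\[
\frac{M(G,a)}{U_a^*}\le\kappa+\frac{\kappa+2}{\kappa-1}=6+\frac{(\kappa-2)(\kappa-4)}{\kappa-1}\le6.
\]
Thus the mechanism is feasible, $1/6$-fair and split-proof.

For the running time, let $\Lambda=w(V)/\min_vw_v$, so that all ratios are at most $\Lambda$. Terms with $\theta>6\Lambda$ exceed $6U_a^*$ and can be ignored. For $\theta\le1/\Lambda$, Lemma~\ref{lem:exist} gives $R_\theta(G,a)=w(\Gamma(a))$, so these terms have infimum $w(\Gamma(a))$. Only $O(1+\log\Lambda)$ linear programs remain for each agent. \qed
\end{proof}

\section{Sybil-Proofness, Repeated Attacks and Fair Allocation}\label{sec5}
We now allow the identities to share neighbors. This does not raise the incentive ratio of the BD Mechanism, by Corollary~\ref{cor:static}. It does raise the cost of ratio 1. A Sybil-proof mechanism must pay each identity enough to deter that identity from attacking in turn, and these claims accumulate.

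\begin{definition}[\textbf{Attack Tree}]
An \emph{attack tree} for agent $a$ in $G$ is a finite rooted tree in which each node $x$ has a weight $w_x>0$ and a neighborhood $N_x$. The root has weight $w_a$ and neighborhood $\Gamma(a)$. The children of $x$ have total weight at most $w_x$, and their neighborhoods are subsets of $N_x$. Let $F_x$ consist of $x$ and the siblings of all nodes on the path from the root to $x$, inclusive. Let $G_x$ be obtained from $G$ by replacing $a$ with the identities in $F_x$. The \emph{value} of the tree is the sum of $U^*_\ell(G_\ell)$ over its leaves $\ell$.
\end{definition}

All children of $x$ have the same network, which arises from $G_x$ by a Sybil attack of $x$. Different leaves are in general evaluated in different networks, so the same resource can be counted many times. The next lemma limits this effect. Its proof is in the Appendix.

\begin{lemma}\label{lem:tree}
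If $a$ has $d\ge1$ neighbors, then every attack tree for $a$ has value at most $(32\log_2d+50)\,U_a^*$.
\end{lemma}

\begin{theorem}\label{thm:log}
(1) There is a Sybil-proof mechanism that, for every $n$, is $1/(32\log_2n+50)$-fair on all networks with $n$ vertices.\\
\noindent (2) If a Sybil-proof mechanism is $\gamma$-fair on all bipartite networks with at most $n$ vertices, then $\gamma\le(4+o(1))/\log_2n$.
\end{theorem}
\begin{proof}
(1) Let $\widehat M(G,a)$ be the supremum of the values of all attack trees for $a$. The tree with one node shows that $\widehat M(G,a)\ge U_a^*$. Given a Sybil attack and an attack tree for each $a_i$ in $G'$, we can attach these trees to a common root. The result is an attack tree for $a$ in $G$ whose value is the sum of their values. So $\widehat M$ is superadditive under all Sybil attacks.

Give agent $a$ the utility $\widehat M(G,a)/(32\log_2|V|+50)$. This is at most $U_a^*$ by Lemma~\ref{lem:tree}. An attack never decreases $|V|$, so the mechanism is Sybil-proof.

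(2) Let $d=2^k$ with $k\ge1$. Start from a star whose center is adjacent to a vertex $v_0$ of weight $d$ and to vertices $v_1,\dots,v_d$ of weight 1. We perform $d$ phases of $k$ steps each. In each step of phase $i$, the center replaces itself with two identities. One is adjacent only to $v_i$. The other keeps the remaining weight and all of $v_0,\dots,v_d$, and becomes the new center. If the center has weight $d\delta$ at the start of the phase, the identities attached to $v_i$ get the weights $\delta,2\delta,\dots,2^{k-1}\delta$ in turn. This leaves the center with weight $\delta>0$.

Consider the BD allocation after any step of phase $i$. The center receives all of $v_0$, so its ratio is at least $1/\delta$. The identities adjacent only to $v_i$ all have ratio $1/\beta_{v_i}$. If $v_i$ sends anything to the center, then this ratio equals that of the center, and the newest of them receives at least 1. Otherwise they share $v_i$ in proportion to their weights, and the newest receives at least $1/2$.

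The mechanism therefore gives this identity at least $\gamma/2$. By Sybil-proofness, the utility of the center falls by at least $\gamma/2$ in each step. It is initially at most $2d$, so $dk\gamma/2\le2d$, that is, $\gamma\le4/k$. All the networks are bipartite and have at most $2^k(k+1)+2$ vertices, so we may take $k=(1-o(1))\log_2n$. \qed
\end{proof}

The mechanism in part (1) comes with no efficient algorithm. For bounded integer weights, plans give an efficient alternative.

\begin{theorem}\label{thm:poly}
Fix $W\ge2$ and let $J=\lceil\log_2W\rceil$. Suppose that all weights, including those of identities, are positive integers, and that $w(V)\le W$. Then there is a Sybil-proof, $1/(16J+8)$-fair mechanism with running time polynomial in $|V|$ and $\log W$.
\end{theorem}
\begin{proof}
Give agent $a$ the utility $\frac1{4(2J+1)}\sum_{j=-J}^JD_{2^j}(G,a)$. This is superadditive by Corollary~\ref{cor:super}, and it is zero if $a$ is isolated.

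Otherwise each $D_\theta(G,a)$ is at most $4U_a^*$. For $\theta\le2\beta_a$ this follows from $D_\theta\le\theta w_a$, and for larger $\theta$ from Lemma~\ref{lem:reach}. So the utility is at most $U^*_a$. All ratios are at most $W$, and hence $\beta_a\ge1/W$ by (E2). Thus some $\theta=2^j$ in the sum satisfies $\beta_a/2<\theta\le\beta_a$. By Lemma~\ref{lem:exist}, its term is at least $U_a^*/2$. \qed
\end{proof}

\section{Conclusion}\label{sec6}
From a positive start, proportional response limits the long-run gain of any deviating agent to a factor of 2, and no protocol with the same limiting utilities does better against false identities. Removing the gain from the attacks of Definition~\ref{def:attack} costs a constant factor in fairness when the identities have disjoint neighborhoods, and a factor $\Theta(\log n)$ when they may overlap.

Three questions remain open. The best fairness of a split-proof mechanism on general networks lies between $1/6$ and $1/2$, and we do not know its value. We also do not know whether Theorem~\ref{thm:log}(1) can be achieved in polynomial time for arbitrary weights. Finally, our mechanisms are centralized, and we have not analyzed them against identities that trade with one another. It would be interesting to find an approximately fair distributed protocol under which no deviation is profitable.

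\section{Appendix}
\noindent\textbf{Lemma~\ref{lem:tree}.} \emph{If $a$ has $d\ge1$ neighbors, then every attack tree for $a$ has value at most $(32\log_2d+50)\,U_a^*$.}

\begin{proof}
Put $U=U_a^*(G)$ and $\theta_j=2^j\beta_a$ for $j\ge1$. For a leaf $\ell$, let $\beta^\ell$ denote the exchange ratios in $G_\ell$. We count each node as its own ancestor. Two facts follow directly from the definition of an attack tree.
\begin{itemize}
\item A node $x$ that is not a proper ancestor of the leaf $\ell$ has exactly one ancestor $X\in F_\ell$, and $N_x\subseteq N_X$.
\item An antichain of nodes in the subtree of $X$ has total weight at most $w_X$.
\end{itemize}

\noindent\emph{Step 1: little resource ever becomes cheap.}
For $v\in\Gamma(a)$, let $\eta_v$ be the maximum of $1/\beta_v^\ell$ over the leaves $\ell$ with $\beta_v^\ell>0$, or $0$ if there is none. Let $S=\{v\in\Gamma(a):\eta_v\ge\theta_1\}$. For each leaf $\ell$, take the $\theta_1$-plan for $\ell$ in $G_\ell$ given by Lemma~\ref{lem:exist}. Merge these plans up the tree by Lemma~\ref{lem:merge}. The result is a $\theta_1$-plan for $a$ in $G$ with $b_v=1$ on $S$. By Lemma~\ref{lem:reach} with $\kappa=2$,
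\begin{equation}\label{eq:S}
w(S)\le4U.
\end{equation}

\noindent\emph{Step 2: grouping the leaves.}
We use a heavy path decomposition~\cite{ST}. For each $v\in S$, place a mark on a leaf $\lambda(v)$ that attains $\eta_v$. At each internal node, choose a child with the most marks in its subtree and call it \emph{heavy}. Call a node \emph{light} if it is a leaf or is not heavy. There are at most $d$ marks, and a child that is not heavy has at most half the marks of its parent. Hence a marked leaf has at most $\log_2d+2$ light ancestors.

For a node $x$, let $\rho(x)$ be the maximum of $\beta_x^\ell$ over the leaves $\ell$ with $x\in F_\ell$, or $0$ if there is none. For $j\ge1$, let $Y_j$ be the set of light nodes $x$ such that $\theta_j\le\rho(x)<\theta_{j+1}$ and no light proper ancestor $X$ of $x$ has $\rho(X)\ge\theta_j$. The sets $Y_j$ are disjoint, and each is an antichain.

Consider a leaf $\ell$ with $\beta^\ell_\ell\ge\theta_1$. Let $j$ be the largest index for which some light ancestor of $\ell$ has $\rho\ge\theta_j$. The highest such ancestor lies in $Y_j$. Since $\ell$ is light, $\beta_\ell^\ell<2\theta_j$. The other leaves contribute at most $\theta_1w_a=2U$ in total. Therefore the value of the tree is at most
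\begin{equation}\label{eq:value}
2U+2\sum_{j\ge1}\theta_jw(Y_j).
\end{equation}

\noindent\emph{Step 3: supplying each $Y_j$.}
Fix $j$. We find amounts $z_{vx}\in[0,w_v]$, for $v\in S$ and $x\in Y_j$, such that
\begin{equation}\label{eq:z}
\sum_{v\in S}z_{vx}=\theta_jw_x,\qquad\sum_{x\in Y_j}z_{vx}\le3w_v,
\end{equation}
and $z_{vx}>0$ only if $v\in N_x$ and $\eta_v\ge\theta_j$.

For each $x\in Y_j$, choose a \emph{witness} leaf $e(x)$ that attains $\rho(x)$. Since $x\in F_{e(x)}$, this leaf lies in the subtree of the parent of $x$. At most one member of $Y_j$ is a proper ancestor of $e(x)$, and it is not $x$. Draw an arc from $x$ to that member, if it exists. A loopless directed graph with out-degrees at most 1 has a proper coloring with three colors. It suffices to supply each color class using at most $w_v$ from each $v$.

Order the leaves by a depth-first search that visits heavy children last. While the color class has unserved nodes, let $e$ be the latest of their witnesses. Serve every unserved $x$ in the class with $x\in F_e$ and $\beta_x^e\ge\theta_j$, by giving it its BD bundle in $G_e$ scaled down to $\theta_jw_x$. At least one node is served. Each supplier $v$ used in this step has $0<\beta^e_v\le1/\theta_j$ by (E2), so $\eta_v\ge\theta_j$ and $v\in S$. It supplies at most $w_v$ in this step.

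We claim that $v$ is never used again for this class. Suppose that $v\in N_{x'}$ for some $x'$ in the class that is still unserved. By the coloring, $x'$ is not a proper ancestor of $e$, so it has an ancestor $X\in F_e$. This identity is adjacent to $v$ in $G_e$, and so $\beta_X^e\ge\theta_j$ by (E2). Since $x'$ was not served, $X\ne x'$. Thus $X$ is a proper ancestor of $x'\in Y_j$ with $\rho(X)\ge\theta_j$, and it cannot be light. It is therefore a heavy sibling of an ancestor of $e$, and all leaves in its subtree come after $e$. But $e(x')$ lies in the subtree of the parent of $x'$, and hence in that of $X$. This contradicts the choice of $e$, and proves~\eqref{eq:z}.

\medskip
\noindent\emph{Step 4: summing over $j$.}
By~\eqref{eq:z}, $\sum_j\theta_jw(Y_j)$ is the sum of all the amounts $z_{vx}$. We divide the positive amounts into three types. Below, $j$ is the index with $x\in Y_j$.

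(i) \emph{The node $x$ is an ancestor of $\lambda(v)$.} For each $v$ there are at most $\log_2d+2$ such nodes, since they are light. Each takes at most $w_v$. These amounts total at most $(\log_2d+2)\,w(S)$.

(ii) \emph{We have $\theta_j>\eta_v/d$.} Since also $\theta_j\le\eta_v$, each $v$ admits at most $\log_2d+1$ values of $j$. By~\eqref{eq:z}, these amounts total at most $3(\log_2d+1)\,w(S)$.

(iii) \emph{Neither condition holds.} Fix $v$ and $j$. Each such $x$ has an ancestor in $F_{\lambda(v)}$ that is adjacent to $v$, and hence has ratio at least $\eta_v$ in $G_{\lambda(v)}$. By Corollary~\ref{cor:static}, these ancestors have total weight at most $2U/\eta_v$. As $Y_j$ is an antichain and $z_{vx}\le\theta_jw_x$, the amounts for this $v$ and $j$ total at most $2U\theta_j/\eta_v$. Summing over the $j$ with $\theta_j\le\eta_v/d$ gives at most $4U/d$. Summing over $v$ gives at most $4U$.

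Together with~\eqref{eq:S}, this yields
\[
\sum_{j\ge1}\theta_jw(Y_j)\le(4\log_2d+5)\cdot4U+4U=(16\log_2d+24)\,U.
\]
Substituting into~\eqref{eq:value} completes the proof. \qed
\end{proof}

\end{document}
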